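# Short Convergence Proofs for Two Iterative Algorithms for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of two convergence theorems of Wu and Postolache on consistent split common fixed point problems for nonexpansive mappings in real Hilbert spaces. For their Halpern-type algorithm, one inequality links the iterates to their running averages, and no estimate of the difference of consecutive iterates is needed. We obtain strong convergence when the anchoring parameters tend to zero, have divergent sum and have bounded variation, and the step sizes lie in a compact subinterval of $(0,\|A\|^{-2})$, where $A$ is the linear operator of the problem. In particular, the step sizes no longer need to have bounded variation. The same tools give weak convergence of their Mann-type algorithm under its original hypotheses.

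*2020 Mathematics Subject Classification.* 47J25; 47H09; 47H25.

*Keywords.* Split common fixed point problem, nonexpansive mapping, Halpern-type algorithm, Mann-type algorithm, weighted averages.

## 1. Introduction

The split feasibility problem goes back to Censor and Elfving [7] and serves as a model for inverse problems such as image reconstruction. Given real Hilbert spaces $H_1,H_2$, closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, it asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [5] treats it by projections. Censor and Segal [8] replaced the two sets by fixed point sets. The resulting split common fixed point problem asks for a point of

$$\Gamma_0=\{x\in Fix(T): Ax\in Fix(S)\},$$

where $T:H_1\to H_1$ and $S:H_2\to H_2$. A relaxed algorithm for it was studied by Moudafi [13].

Wu and Postolache [19] proposed two algorithms for nonexpansive mappings. The first involves two further mappings $R,U:H_1\to H_1$ and is of Mann type:

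$$\begin{cases} y_n=x_n+\gamma\delta A^*(S-I)Ax_n,\\ z_n=(1-\beta_n)y_n+\beta_nTy_n,\\ w_n=(1-\gamma_n)y_n+\gamma_nRy_n,\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nUw_n,\quad n\ge0.\end{cases}\tag{1}$$

The second uses an anchor $u\in H_1$, in the manner of Halpern [10]:

$$\begin{cases} y_n=Tx_n+(1-\beta_n)\delta A^*(S-I)ATx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\quad n\ge0.\end{cases}\tag{2}$$

Under conditions recalled in Sections 3 and 4, they proved that (1) converges weakly and that (2) converges strongly [19, Theorems 3.1 and 4.1].

The second theorem is the deeper one, since for $S=I$ it contains Wittmann's theorem [18] for self-mappings of a Hilbert space. The proof in [19] distinguishes two cases, following Maingé [12]. The shortest earlier route known to us omits this distinction and adapts the standard proof of Wittmann's theorem (see [20], [3, Theorem 30.1], and the recent formalization [1]). It has four parts:

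1. Show that $x_n\mapsto y_n$ is nonexpansive and varies slowly with $n$.
2. Deduce $x_{n+1}-x_n\to0$ from a lemma on recursive inequalities.
3. Combine demiclosedness with the variational characterization of the projection onto the closed convex set $\Gamma_0$.
4. Apply the lemma on recursive inequalities a second time.

The proofs by Banach limits [17] and by proof mining [9] also pass through asymptotic regularity of the iterates.

We proceed differently. Introduce the running averages

$$m_0=x_0,\qquad m_{n+1}=(1-\alpha_n)m_n+\alpha_nx_{n+1}.$$

For every $q\in\Gamma_0$, the quantity

$$E_n=\|x_n-q\|^2+\|m_n-u\|^2-\|u-q\|^2$$

satisfies $E_{n+1}\le(1-\alpha_n)E_n$, with no error term. Once the weak cluster points of $\{m_n\}$ are known to be solutions, this inequality gives strong convergence and identifies the limit. For averages, that property follows from a summation by parts involving only the numbers $\alpha_n$. Thus we need no comparison of consecutive iterates, no lemma on recursive inequalities, and no property of the metric projection. Since consecutive steps are never compared, the hypothesis $\sum|\beta_{n+1}-\beta_n|<\infty$ of [19] also disappears.

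The treatment of cluster points of averages is borrowed from the nonlinear ergodic theory of Baillon [2] and Brézis and Browder [4]. Shimizu and Takahashi [16] built ergodic averages into a Halpern-type algorithm, whereas here they occur only in the proof. We have not found the inequality for $E_n$, or this use of it, in the literature. For algorithm (1) our gain is more modest: we keep Opial's classical scheme [14], but replace the long estimate in [19] by an observation about balls.

## 2. Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. We put $\lambda=\|A\|^2$, which is the spectral radius of $AA^*$. A mapping $V$ is *nonexpansive* if $\|Vx-Vy\|\le\|x-y\|$ for all $x,y$. Weak convergence is written $\rightharpoonup$.

From Hilbert space theory we use the weak sequential compactness of balls, the weak lower semicontinuity of the norm, and the identities

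$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2,\tag{3}$$

$$\|x-q\|^2-\|x-p\|^2=\|p-q\|^2+2\langle x-p,\,p-q\rangle.\tag{4}$$

The first lemma is the usual estimate for a Landweber step; compare [6, 13].

**Lemma 2.1.** *Let $S:H_2\to H_2$ be nonexpansive and $SAq=Aq$. If $x\in H_1$, $t\ge0$ and $d=SAx-Ax$, then*

$$\|x+tA^*d-q\|^2\le\|x-q\|^2-t(1-\lambda t)\|d\|^2.$$

*Proof.* Squaring $\|A(x-q)+d\|\le\|A(x-q)\|$ gives $2\langle x-q,A^*d\rangle\le-\|d\|^2$. Now expand the left side of the claim and use $\|A^*d\|^2\le\lambda\|d\|^2$. □

A sequence $\{a_k\}_{k\ge0}$ is denoted by the single letter $a$, and $a^+$ is the shifted sequence $\{a_{k+1}\}$. Mappings and norms act on sequences term by term.

**Definition 2.2.** An *averaging method* assigns to each sequence $a$ of numbers or vectors the finite convex combinations $M_na=\sum_k\mu_{nk}a_k$, $n\ge0$, with weights independent of $a$. For bounded sequences $a,b$ in $H$, we write $a\sim b$ if

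$$M_n\big(\varphi(a)-\varphi(b)\big)\to0$$

for every $\varphi:H\to\mathbb R$ that is Lipschitz on bounded sets.

Three properties are immediate from the definition: $\sim$ is an equivalence relation, it is preserved by Lipschitz mappings between Hilbert spaces, and $a\sim b$ whenever $M_n\|a-b\|\to0$.

The next argument is that of [2, 4]. For $M_na=a_n$ it is the usual proof of the demiclosedness principle.

**Lemma 2.3.** *Let $V:H\to H$ be nonexpansive and let $a$ be a bounded sequence with $Va\sim a$. If $M_{n_j}a\rightharpoonup p$ along a subsequence, then $Vp=p$.*

*Proof.* Put $\varphi=\|\cdot-Vp\|^2$. By (4) and $\|Va_k-Vp\|\le\|a_k-p\|$,

$$\|p-Vp\|^2+2\langle a_k-p,\,p-Vp\rangle\le\varphi(a_k)-\varphi(Va_k).$$

Apply $M_{n_j}$. The left side is affine in $a_k$, so it tends to $\|p-Vp\|^2$. The right side tends to $0$. □

Given $\{\alpha_n\}\subset(0,1)$, define

$$\Theta_0=\theta_0=1,\qquad \Theta_{n+1}=\frac{\Theta_n}{1-\alpha_n},\qquad \theta_{n+1}=\alpha_n\Theta_{n+1}=\Theta_{n+1}-\Theta_n.$$

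The associated averaging method is

$$M_na=\frac1{\Theta_n}\sum_{k=0}^n\theta_ka_k,\qquad\text{so that}\qquad M_{n+1}a=(1-\alpha_n)M_na+\alpha_na_{n+1}.\tag{5}$$

The last lemma says that this method is strongly regular in the sense of Lorentz [11].

**Lemma 2.4.** *Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Then $\Theta_n\to\infty$, and the method (5) has the following properties for bounded sequences $a,b$ in $H$:*

*(a) if $a_n-b_n\to0$, then $a\sim b$;*

*(b) $a^+\sim a$.*

*Proof.* We have $\Theta_n\ge\exp\sum_{k<n}\alpha_k\to\infty$. Hence the weight of any finite set of indices in $M_n$ tends to $0$. So $a_n-b_n\to0$ implies $M_n\|a-b\|\to0$, which gives (a).

For (b), it suffices to show that $M_n(f^+-f)\to0$ for every bounded real sequence $f$. We may assume $0\le f_k\le1$. With $\alpha_{-1}=1$,

$$\theta_k-\theta_{k+1}=\alpha_{k-1}\Theta_k-\alpha_k\Theta_{k+1}\le|\alpha_{k-1}-\alpha_k|\,\Theta_k .$$

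Summation by parts therefore gives

$$M_n(f^+-f)=\frac{\theta_nf_{n+1}-f_0+\sum_{k<n}(\theta_k-\theta_{k+1})f_{k+1}}{\Theta_n}\le\alpha_{n-1}+\sum_{k<n}|\alpha_{k-1}-\alpha_k|\frac{\Theta_k}{\Theta_n}.$$

The right side tends to $0$ by dominated convergence. Replacing $f$ by $1-f$ gives the matching lower bound. □

## 3. Weak convergence of the Mann-type algorithm to a split common fixed point

The solution set for algorithm (1) is

$$\Gamma=\{x\in Fix(T)\cap Fix(R)\cap Fix(U):Ax\in Fix(S)\}.$$

The following is [19, Theorem 3.1], without the unneeded restriction $\gamma<1$.

**Theorem 3.1.** *Let $T,R,U:H_1\to H_1$ and $S:H_2\to H_2$ be nonexpansive, with $\Gamma\ne\emptyset$. Suppose that $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ and $\gamma,\delta>0$ satisfy*

*(i) $\liminf\beta_n(1-\alpha_n)(1-\beta_n)>0$, $\ \liminf\alpha_n\gamma_n(1-\gamma_n)>0$, $\ \liminf\alpha_n(1-\alpha_n)>0$;*

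*(ii) $\lambda\gamma\delta<1$.*

*Then, for every $x_0\in H_1$, the sequence generated by (1) converges weakly to a point of $\Gamma$.*

*Proof.* By (i), all $\alpha_n,\beta_n,\gamma_n$ lie in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. We use the trivial averaging method $M_na=a_n$.

Fix $q\in\Gamma$, and let $B_n$ be the closed ball with centre $q$ and radius $\|x_n-q\|$. It contains $y_n$ by Lemma 2.1. Being convex and invariant under $T,R,U$, it also contains $z_n$, $w_n$ and $x_{n+1}$. Hence $\|x_n-q\|$ decreases to a limit $r(q)$.

Call a sequence $c$ *extremal* if $c_n\in B_n$ and $\|c_n-q\|\to r(q)$. Suppose that $c_n=(1-t_n)a_n+t_nb_n$ is extremal, where $a_n,b_n\in B_n$ and $t_n\in[\varepsilon,1-\varepsilon]$. Then (3) gives

$$\varepsilon^2\|a_n-b_n\|^2\le\|x_n-q\|^2-\|c_n-q\|^2\to0.$$

So $a$ and $b$ are extremal and $a\sim b\sim c$. (This is the Hilbert space form of a lemma of Schu [15].)

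We use this observation to read (1) from the bottom up. Since $x^+$ is extremal, $z$ and $Uw$ are extremal and $z\sim Uw$. Then $w$ is extremal too, because $\|Uw_n-q\|\le\|w_n-q\|$. Applying the observation to $z$ and to $w$, we find that $y$ is extremal and

$$Ty\sim y\sim z,\qquad Ry\sim y\sim w,\qquad\text{whence}\qquad Uy\sim Uw\sim z\sim y.$$

As $y$ is extremal, Lemma 2.1 and (ii) give $SAx_n-Ax_n\to0$, and so $x\sim y$. Therefore $SAx\sim Ax$, and $Vx\sim x$ for $V=T,R,U$.

Let $x_{n_j}\rightharpoonup p$, so that $Ax_{n_j}\rightharpoonup Ap$. Lemma 2.3 gives $p\in\Gamma$. Passing to the limit in (4) along this subsequence, we obtain

$$r(q)^2=r(p)^2+\|p-q\|^2\qquad\text{for all }q\in\Gamma.$$

Thus $p$ is the unique minimizer of $r$ on $\Gamma$. The bounded sequence $\{x_n\}$ consequently has only one weak cluster point, and $x_n\rightharpoonup p$. □

## 4. Strong convergence of the Halpern-type algorithm to a split common fixed point

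The main result below contains [19, Theorem 4.1]. That theorem assumes in addition that $\sum|\beta_{n+1}-\beta_n|<\infty$, that $0<\beta_n<b$, and that $\lambda\delta<1-b$.

**Theorem 4.1.** *Let $T:H_1\to H_1$ and $S:H_2\to H_2$ be nonexpansive, with $\Gamma_0\ne\emptyset$. Suppose that*

*(i) $\{\alpha_n\}\subset(0,1)$, $\ \alpha_n\to0$, $\ \sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

*(ii) $0\le\beta_n\le b<1$, $\ \delta>0$ and $\lambda\delta<1$.*

*Then, for all $u,x_0\in H_1$, the sequence generated by (2) converges strongly to $P_{\Gamma_0}(u)$, the unique point of $\Gamma_0$ nearest to $u$.*

*Proof.* We use the averaging method (5). Put

$$m_n=M_nx,\qquad d_n=SATx_n-ATx_n,\qquad \kappa=(1-b)\delta(1-\lambda\delta)>0.$$

For $q\in\Gamma_0$, Lemma 2.1 at the point $Tx_n$ with $t=(1-\beta_n)\delta$, together with $\|Tx_n-q\|\le\|x_n-q\|$, gives

$$\|y_n-q\|^2\le\|x_n-q\|^2-\kappa\|d_n\|^2.\tag{6}$$

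*Step 1. The basic inequality.* Since $x_{n+1}-u=(1-\alpha_n)(y_n-u)$, we have $\|x_{n+1}-u\|^2\le(1-\alpha_n)\|y_n-u\|^2$. Hence (3), (5) and (6) yield

$$\begin{aligned}\|x_{n+1}-q\|^2&\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\|u-q\|^2-\alpha_n\|x_{n+1}-u\|^2,\\ \|m_{n+1}-u\|^2&\le(1-\alpha_n)\|m_n-u\|^2+\alpha_n\|x_{n+1}-u\|^2.\end{aligned}$$

Adding these, we get $E_{n+1}\le(1-\alpha_n)E_n$ for $E_n=\|x_n-q\|^2+\|m_n-u\|^2-\|u-q\|^2$. Therefore

$$\|x_n-q\|^2+\|m_n-u\|^2\le\|u-q\|^2+E_0/\Theta_n.\tag{7}$$

In particular $x$ and $m$ are bounded, and by (6) so is $y$.

*Step 2. Weak cluster points of $\{m_n\}$ are solutions.* Since $x_{n+1}-y_n=\alpha_n(u-y_n)\to0$, Lemma 2.4 gives $x\sim x^+\sim y$. By the Cauchy–Schwarz inequality and (6),

$$\kappa\,(M_n\|d\|)^2\le\kappa M_n\|d\|^2\le M_n\big(\|x-q\|^2-\|y-q\|^2\big)\to0.$$

As $\|y_n-Tx_n\|\le\delta\|A\|\|d_n\|$, it follows that

$$Tx\sim y\sim x,\qquad\text{and then}\qquad SAx\sim SATx\sim ATx\sim Ax.$$

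Apply Lemma 2.3 to $T$ and $x$, and to $S$ and $Ax$, noting that $M_n(Ax)=Am_n$. We conclude that every weak cluster point of $\{m_n\}$ lies in $\Gamma_0$.

*Step 3. Convergence.* Choose a subsequence with $\|m_{n_j}-u\|\to\liminf_n\|m_n-u\|$ and $m_{n_j}\rightharpoonup p$. Then $p\in\Gamma_0$ and $\|p-u\|\le\liminf_n\|m_n-u\|$. Since $\Theta_n\to\infty$, inequality (7) gives

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\|u-q\|^2-\|u-p\|^2\qquad\text{for all }q\in\Gamma_0.$$

The choice $q=p$ shows that $x_n\to p$. The left side is then $\|p-q\|^2$, so every other point of $\Gamma_0$ is farther from $u$ than $p$ is. □

The case $u=0$ extends [19, Corollary 4.2].

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, for every $x_0\in H_1$ the sequence*

$$x_{n+1}=(1-\alpha_n)\big(Tx_n+(1-\beta_n)\delta A^*(S-I)ATx_n\big),\quad n\ge0,$$

*converges strongly to the element of $\Gamma_0$ of least norm.*
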